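# Nonparametric validation of extreme risk measures from many heavy-tailed records

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extreme risk measures are routinely extrapolated to return periods longer than the available records. We determine how precisely such values can be checked against independent data. The data are $N$ independent records of length $n\gg\log N$. Their distributions are unrelated, with a local tail index between two positive constants, and the return period is $R\ge1$ times the record length. The optimal precision, in root mean square relative error over the records, is of order $(R^2/N)^{1/4}$ for the Value-at-Risk. For the Conditional Tail Expectation of finite-variance losses, it is only of order $\{\log(R\log N)/\log N\}^2$. The obstruction is general. Among continuous, monotone, location-scale equivariant functionals of the tail, only the quantiles can be validated on their own when $R$ is a power of $N$, so no coherent one can. When the Value-at-Risk is reported together with a moment-based risk measure, the optimal precision becomes $(R^{2d}/N)^{1/4}$, under a moment condition and an irreducibility condition. Here $d$ is the algebraic degree of the level sets of the measure: 1 for the tail expectation, 2 for the variance, 4 for the kurtosis and 6 for the skewness.

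**Keywords:** Conditional Tail Moment, Backtesting, Coherent risk measures, Heavy-tailed distributions, Minimax testing, Extreme-value statistics.

**AMS subject classification:** 62G32, 62G10, 62C20, 91G70.

## 1 Introduction

The Conditional Tail Expectation (CTE), or Expected Shortfall, is often preferred to the Value-at-Risk (VaR) because it is coherent [2] and sensitive to the whole tail. El Methni, Gardes and Girard [9] placed it in the family of Conditional Tail Moments (CTM), from which the tail variance, the tail skewness and other measures are obtained. They extrapolated these quantities by Weissman's method [20] and mapped centennial rainfall risks from a network of 523 stations. Their estimation theory has since been extended to other domains of attraction and other measures [7, 10, 11].

Such a map is only as good as the extrapolation behind it. In [9], the relative errors across the stations are computed on simulated data, where a cross-validation rule performs about as well as an Oracle. On real data, those errors are hidden. A single record cannot reveal them, since it typically contains no exceedance of the reported level. A large network does contain many exceedances, but they come from different distributions. Diagnostic tools are available for fitted regression models [16]. Our question is what any method can certify when the extrapolation model itself is in doubt.

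The same question arises in finance under the name of backtesting, where the known obstructions are qualitative. The CTE is not elicitable [13], although the pair (VaR, CTE) is [12]. Backtests of the CTE therefore use an auxiliary VaR [1] or a regression model [3]. Liu and Wang [15] proved that, under a continuity condition, the quantiles are the only elicitable tail risk measures that are monetary and positively homogeneous. These impossibility results concern one observation per distribution. They do not say what is lost when every distribution is observed many times.

In this paper, that loss is measured. Let $R\ge1$ be the ratio of the return period to the record length. We consider $N$ independent records, much longer than $\log N$, whose local tail indices lie between two positive constants.

Our first contribution is the optimal rate for validating a CTE map, for finite-variance losses. It is logarithmic in $N$, whereas the rate for a VaR map is polynomial. A small precision $\varepsilon$ requires a number of stations of order $R^2\varepsilon^{-4}$ for the VaR, against $\log N$ of order $\varepsilon^{-1/2}\log(R/\varepsilon)$ for the CTE. The lower bound holds even if the CTE is known to be the same at all stations.

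Our second contribution is a dichotomy for all continuous, monotone, location-scale equivariant functionals of the tail. A quantile can be validated if and only if $R=o(\sqrt N)$. Any other such functional, and in particular any coherent one, can be validated if and only if $R=N^{o(1)}$.

Our third contribution concerns moment-based measures reported together with the VaR. Under moment and irreducibility conditions, validation is then possible if and only if $R=o(N^{1/(2d)})$, where $d$ is the algebraic degree of the level sets of the measure.

Several ideas are borrowed. The rate for the VaR is a version of the classical rate for testing a sparse multinomial [17], and serves as a benchmark. The duality between polynomial approximation and moment matching comes from functional estimation [4, 14]; see [18, 19] for populations of Poisson or binomial parameters. The link between the number of observations per distribution and the algebraic degree of level sets is due to Casalaina-Martin, Frongillo, Morgan and Waggoner [6]. A quartic statistic, with a lower bound matching three moments, is used in [5] to test a quadratic constraint in many strata. That is the closest precedent of our case $d=2$.

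Section 2 defines the validation problem and our statistics. The results are stated in Section 3 and applied to the choice of tuning parameters in Section 4. The Appendix contains the proofs.

## 2 Validation of a risk map: definition and inference

### 2.1 Risk measures

Let $Y$ be a loss with survival function $\bar F$, and let $q(\alpha)=\inf\{y:\bar F(y)\le\alpha\}$. At level $\beta$, its tail is described by $Q(u)=q(\beta u)$, $u\in(0,1]$. For a continuous tail,

$$\mathrm{VaR}=Q(1),\qquad \mathrm{CTM}_j=\mathbb E(Y^j\mid Y>\mathrm{VaR})=\int_0^1Q^j(u)\,du .$$

The risk measures of [9] have the form $\Phi(\mathrm{VaR},\mathrm{CTM}_1,\dots,\mathrm{CTM}_J)$. They are listed in Table 1, together with the rates proved below. The quantities $R$ and $L$ are defined in (1).

| Risk measure | $\Phi(z_0,\dots,z_J)$ | Reported alone | Reported with the VaR |
|---|---|---|---|
| VaR | $z_0$ | $(R^2/N)^{1/4}$ | |
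| CTE | $z_1$ | $L^{-2}$ | $(R^2/N)^{1/4}$ |
| Conditional VaR | $wz_0+(1-w)z_1$, $0<w<1$ | $L^{-1}$ | $(R^2/N)^{1/4}$ |
| Stop-loss premium divided by $\beta$ | $z_1-z_0$ | $L^{-1}$ | $(R^2/N)^{1/4}$ |
| Tail variance | $z_2-z_1^2$ | $L^{-2}$ | $(R^4/N)^{1/4}$ |
| Tail kurtosis | $z_4/(z_2-z_1^2)^2$ | at least $L^{-2}$ | $(R^8/N)^{1/4}$ |
| Tail skewness | $z_3/(z_2-z_1^2)^{3/2}$ | at least $L^{-2}$ | $(R^{12}/N)^{1/4}$ |

Table 1: Optimal validation rates, to be truncated at 1, under conditions **(F)**, **(N)** and **(M)** of Section 3.

### 2.2 Extreme losses on a network

At each station $t\in\{1,\dots,N\}$, we observe an i.i.d. record $Y_{t,1},\dots,Y_{t,n}$ with distribution $F_t$. The records are independent, and no relation between the $F_t$ is assumed. Both $n$ and $\beta$ depend on $N\to\infty$. Put

$$R=\frac1{n\beta},\qquad L=\frac{\log N}{\log(R\log N)}.\tag{1}$$

Let $\rho$ be a positive risk measure, or a vector of such measures. A *map* is a list of reported values $r_1,\dots,r_N$. It is treated as non-random, which covers estimates computed from an independent period. Its errors are

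$$e_t=\|\log\rho(F_t)-\log r_t\|,\qquad \Delta^2=\frac1N\sum_{t=1}^N(1\wedge e_t^2),$$

where the logarithm acts on each coordinate and the norm is Euclidean.

Fix $\delta\in(0,1/4)$. A *certificate* is a function $\hat\Delta$ of the records and the map such that

$$\mathbb P(\Delta\le\hat\Delta)\ge1-\delta$$

for every map and all $F_1,\dots,F_N$ satisfying condition **(F)** below. The *validation radius* $\varepsilon_N$ is the infimum of the numbers $\varepsilon$ for which some certificate satisfies $\mathbb P(\hat\Delta\le\varepsilon)\ge1-\delta$ whenever $\Delta=0$. It is the minimax separation radius for testing that the map is right.

We say that $\rho$ has *optimal rate* $\psi_N$ if, for large $N$, $\varepsilon_N\ge c(1\wedge\psi_N)$ and some certificate satisfies

$$\mathbb P(\hat\Delta\le C\Delta+C_\delta\psi_N)\ge1-\delta\quad\text{whenever }\max_te_t\le1.\tag{2}$$

In that case $\varepsilon_N\asymp1\wedge\psi_N$, and the certificate is also informative for maps that are only approximately right.

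Throughout, $c$, $C$ and $C_\delta$ are positive constants that do not depend on $(N,n,\beta)$, the map or the $F_t$. Only $C_\delta$ depends on $\delta$.

### 2.3 Inference

Choose a threshold $y_t>0$ from the reported value. Let $\mu_t$ be $1/\beta$ times the law of $Y_{t,1}/y_t$ restricted to $(1,\infty)$. A *polynomial of degree $D$ and size $B$* is a functional

$$\Pi(\mu)=\sum_{j=0}^D\int h_j\,d\mu^{\otimes j},\qquad |h_j(z_1,\dots,z_j)|\le B_j(z_1\cdots z_j)^J,\qquad\sum_jB_j\le B .$$

Under multiplication, degrees add and sizes multiply. Write $(n)_j=n(n-1)\cdots(n-j+1)$. An unbiased estimator of $\Pi(\mu_t)$ is

$$\hat\Pi_t=\sum_{j=0}^D\frac1{(n)_j\beta^j}\sum h_j(Y_{t,i_1}/y_t,\dots,Y_{t,i_j}/y_t),\tag{3}$$

where the inner sum runs over ordered $j$-tuples of distinct exceedances of $y_t$.

Our certificates are built from the network average of (3), for polynomials $\Pi_t$ comparable to the squared error. Suppose for instance that a VaR $y_t$ and a CTE $c_ty_t$ are reported, with $c_t$ bounded above and below. One may then use

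$$\Pi_t(\mu)=\Big(\int d\mu-1\Big)^2+\Big(\int z\,d\mu(z)-c_t\Big)^2 .$$

## 3 Main results

Fix $0<\gamma_-<\gamma_+$ and $\alpha_0\in(0,1)$. The following conditions are used throughout.

**(F)** At every station, $q(\alpha_0)>0$ and, for $0<\alpha\le\alpha'\le\alpha_0$,

$$(\alpha'/\alpha)^{\gamma_-}\le q(\alpha)/q(\alpha')\le(\alpha'/\alpha)^{\gamma_+}.$$

**(N)** $R\ge1$ and $n/\log N\to\infty$.

Condition **(F)** says that the local tail index $-d\log q/d\log\alpha$ stays in $[\gamma_-,\gamma_+]$. It holds for small $\alpha_0$ if this index converges, uniformly over the stations, to limits in a compact subset of $(\gamma_-,\gamma_+)$. It does not require the index to have stabilised, which is what extrapolation takes for granted.

Condition **(N)** implies $\beta\to0$. For large $N$, each tail $Q$ therefore belongs to the set $\mathcal Q$ of positive functions on $(0,1]$ satisfying the inequalities of **(F)** on that whole interval. If $J\gamma_+<1$, the set

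$$\mathcal M=\Big\{\Big(\int_0^1Q^j\Big)_{1\le j\le J}:\ Q\in\mathcal Q,\ Q(1)=1\Big\}$$

is compact, by the Arzelà-Ascoli and dominated convergence theorems. Call a function homogeneous of order $b$ if it is multiplied by $y^b$ when $(z_0,z_1,z_2,\dots,z_J)$ is replaced by $(yz_0,yz_1,y^2z_2,\dots,y^Jz_J)$. Moment-based measures are subject to the following condition.

**(M)** $2J\gamma_+<1$, and $\Phi=(A_1/A_2)^{1/k}$ is non-constant, where $k\ge1$ is an integer and $A_1$, $A_2$ are homogeneous polynomials that are positive on $\{1\}\times\mathcal M$.

The restriction on $\gamma_+$ is the finite-variance condition of [9, Theorem 1]. Every function in Table 1 has the required form. The order of homogeneity of $\Phi$ is denoted by $b$. We first consider a measure reported alone.

**Theorem 1** *Suppose **(F)**, **(N)** and **(M)** hold, and let $\rho=\Phi(\mathrm{VaR},\mathrm{CTM}_1,\dots,\mathrm{CTM}_J)$.*

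*(i) If $\Phi$ is a polynomial that does not involve $z_0$, the optimal rate is $\psi_N=L^{-2}$.*

*(ii) If $J=1$ and $\Phi=c_0z_0+c_1z_1$ with $c_0c_1\ne0$, the optimal rate is $\psi_N=L^{-1}$.*

*(iii) In both cases, there are numbers $r$, $r'$ with $|\log(r/r')|\ge c(1\wedge\psi_N)$ and two random networks satisfying **(F)** with the following properties. In the first, $\rho(F_t)=r$ for all $t$. In the second, $\rho(F_t)=r'$ for all $t$. The total variation distance between the two laws of the data is at most $1/N$.*

*Statement (iii), and the lower bound on $\varepsilon_N$, hold with $\psi_N=L^{-2}$ for every $\Phi$ in **(M)** that does not involve $z_0$.*

Part (iii) is also a limit on pooling. A CTE known to be constant over a region cannot be estimated with relative error $o(1\wedge L^{-2})$. To do better, a smoothing method needs regularity of more than the CTE itself, as in the oscillation conditions of [9].

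One may hope to avoid this difficulty by using another coherent measure. Let $\rho$ be a real functional, not depending on $N$, of the continuous non-increasing functions $Q$ on $(0,1]$ with $Q(u)=O(u^{-\gamma_+})$. Consider the following condition.

**(T)** $\rho(Q)\le\rho(Q')$ if $Q\le Q'$; $\rho(aQ+a')=a\rho(Q)+a'$ for $a>0$ and $a'\in\mathbb R$; and $\rho$ is continuous on $\mathcal Q$ for pointwise convergence.

These are monetary, positively homogeneous tail risk measures in the sense of [15]. They include the extreme distortion measures $\int Q\,dG$ of [11] when $\int u^{-\gamma_+}dG(u)<\infty$. They do not include measures that depend on the body of the distribution, such as expectiles.

**Theorem 2** *Suppose **(F)**, **(N)** and **(T)** hold.*

*(i) If there is $u\in(0,1]$ such that $\rho(Q)=Q(u)$ on $\mathcal Q$, then $\varepsilon_N\to0$ if and only if $R=o(\sqrt N)$.*

*(ii) Otherwise, $\varepsilon_N\to0$ if and only if $\log R=o(\log N)$.*

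*Every subadditive risk measure satisfying **(T)** falls in case (ii).*

Polynomial rates return when the VaR is reported and validated too. Under **(M)**, the level sets of $\Phi(1,\cdot)$ in $\mathcal M$ are the zero sets of

$$P_\ell(x)=A_1(1,x)-\ell^kA_2(1,x),\qquad\ell>0 .$$

Let $x^0=(1/(1-j\gamma))_{1\le j\le J}$ be the moment vector of a Pareto tail with index $\gamma$.

**(I)** All the $P_\ell$ have degree at most $d$. For some $\gamma\in(\gamma_-,\gamma_+)$ and $\ell=\Phi(1,x^0)$, the polynomial $P_\ell$ is irreducible over $\mathbb R$, has degree $d$, and has a non-zero gradient at $x^0$.

**Theorem 3** *Suppose **(F)** and **(N)** hold.*

*(i) Under **(M)** and **(I)**, the pair formed by the VaR and $\Phi(\mathrm{VaR},\mathrm{CTM}_1,\dots,\mathrm{CTM}_J)$ has optimal rate $(R^{2d}/N)^{1/4}$.*

*(ii) If $J\ge0$ and $2J\gamma_+<1$, the vector $(\mathrm{VaR},\mathrm{CTM}_1,\dots,\mathrm{CTM}_J)$ has optimal rate $(R^2/N)^{1/4}$.*

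Condition **(I)** holds with $d=1$ for the CTE, the Conditional VaR and the stop-loss premium. For the variance, kurtosis and skewness, $P_\ell$ is respectively

$$x_2-x_1^2-\ell,\qquad x_4-\ell(x_2-x_1^2)^2,\qquad x_3^2-\ell^2(x_2-x_1^2)^3 .$$

The first two are monic of degree one in their last variable. The third is irreducible because $(x_2-x_1^2)^3$ is not a square. Thus **(I)** holds with $d=2$, $4$ and $6$.

Part (ii) gives a statistical reason to report the Conditional Tail Moments themselves. Together with the VaR, they can be validated for $R=o(N^{1/2})$. If they are summarised by the skewness and the VaR, the range shrinks to $R=o(N^{1/12})$.

## 4 Application: choice of the tuning parameters

Let $\mathcal H$ be a fixed finite set of tuning parameters, such as the pairs of bandwidths and intermediate levels in [9]. Each $h\in\mathcal H$ yields a map, computed on an independent period, with error $\Delta(h)$. Let $\mathcal H_1$ be the set of $h$ for which $\max_te_t\le1$, and suppose it is not empty. Compute the certificates in (2) with $\delta/(|\mathcal H|+1)$ in place of $\delta$, and let $\hat h$ minimise them.

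**Corollary 1** *In the setting of Theorem 1(i), Theorem 1(ii) or Theorem 3, for large $N$ and with probability at least $1-\delta$,*

$$\Delta(\hat h)\le C\min_{h\in\mathcal H_1}\Delta(h)+C'\psi_N,$$

*where only $C'$ depends on $\delta$ and $|\mathcal H|$.*

*In the setting of Theorem 1, the remainder cannot be improved. There are two maps such that any selection rule, on some network where one of them is exact, chooses a map with $\Delta\ge c(1\wedge\psi_N)$ with probability at least $1/2-o(1)$.*

In the rainfall study of [9], the average record has about 10,500 days, so the centennial level corresponds to $R\approx3.5$. With $N=523$, one has $N^{1/2}\approx23$, $N^{1/4}\approx4.8$, $N^{1/12}\approx1.7$ and $L\approx2$. This suggests selecting the parameters on the pair (VaR, CTE) rather than on the CTE alone. These figures are only indicative, since our constants are not evaluated and neighbouring raingauges are dependent.

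## 5 Appendix: Proofs

Conditions **(F)** and **(N)** are in force, and $N$ is large.

### 5.1 Preliminary results

The first result turns polynomials into certificates.

**Proposition 1** *Let $J\ge0$, $2J\gamma_+<1$ and $\zeta\ge0$. Let the thresholds $y_t$ and the polynomials $\Pi_t$, of degree $1\le D\le\log N$ and size $B$, depend only on the map. Suppose that, for a constant $C_0$ and every $F_t$ satisfying **(F)**:*

*(a) if $\bar F_t(y_t)\le\alpha_0$, then $1\wedge e_t^2\le C_0\Pi_t(\mu_t)+\zeta^2$;*

*(b) if $e_t\le1$, then $\bar F_t(y_t)\le C_0\beta$ and $\Pi_t(\mu_t)\le C_0e_t^2+\zeta^2$.*

*Then there is a certificate such that, whenever $\max_te_t\le1$, with probability at least $1-\delta$,*

$$\hat\Delta\le C_1(\Delta+\zeta)+C_\delta\tau^{1/2},\qquad\tau=B(CR\log N)^DN^{-1/2}.$$

*Here $C_1$ depends only on $C_0$. If $B$ and $D$ are fixed, one may take $\tau=(R^D/N)^{1/2}$.*

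**Proof.** Let $K_t$ be the number of exceedances of $y_t$, and let $\lambda_t=\mathbb EK_t$. Set $\hat\Delta=1$ if $\max_tK_t>\log N$. Otherwise set

$$\hat\Delta^2=1\wedge\Big\{C_0\Big(\frac1N\sum_t\hat\Pi_t+\hat\tau\Big)+\zeta^2\Big\}_+,$$

with $\hat\tau$ defined below.

If some $\lambda_t$ exceeds $2\log N$, Chebyshev's inequality shows that $\hat\Delta=1$ with probability tending to one, uniformly. The certificate is then valid. We may thus assume $\max_t\lambda_t\le2\log N$, which gives $\bar F_t(y_t)\le\alpha_0$ for all $t$ by **(N)**.

If $\max_te_t\le1$, then $\lambda_t\le C_0/R\le C_0$, and an exponential Markov inequality gives $\mathbb P(\max_tK_t>\log N)\to0$. By (a) and (b), it remains to find $\hat\tau$ such that

$$\mathbb P\Big(\Big|\frac1N\sum_t\{\hat\Pi_t-\Pi_t(\mu_t)\}\Big|>\hat\tau\Big)\le\delta/3,\tag{4}$$

and such that $\mathbb P(\hat\tau>C_\delta\tau)\le\delta/3$ when $\max_te_t\le1$.

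For a binomial variable $K$ with mean $\lambda$, the identity $(K)_j^2=\sum_i\binom ji^2i!\,(K)_{2j-i}$ yields

$$\mathbb E(K)_j^2\le\lambda^j(\lambda+j)^j,\qquad\operatorname{var}(K)_j\le\sum_{i=1}^j\binom ji^2i!\,\lambda^{2j-i}.\tag{5}$$

Given $K_t$, the exceedances divided by $y_t$ are i.i.d. By **(F)**, their moment of order $2J$ is at most $1/(1-2J\gamma_+)$. Since $(n)_j\ge(n/2)^j$, Minkowski's inequality gives

$$(\mathbb E\hat\Pi_t^2)^{1/2}\le B\max_{0\le j\le D}(CR)^j\{\lambda_t(\lambda_t+j)\}^{j/2}.\tag{6}$$

The right-hand side is at most $B(CR\log N)^D$. Hence $\hat\tau=C_\delta\tau$ satisfies (4), and the first statement is proved.

Now let $B$ and $D$ be fixed. We may assume $R^D\le N$, since otherwise $\hat\Delta=1$ suffices. Put

$$S=\sum_t(\lambda_t^D+\lambda_t^{2D}),\qquad\hat S=\sum_t\{(K_t)_D+(K_t)_{2D}\}.$$

By (6), $\sum_t\operatorname{var}\hat\Pi_t\le C(N+R^{2D}S)$. Moreover $cS\le\mathbb E\hat S\le S$, and (5) gives

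$$\operatorname{var}\hat S\le C\sum_t(\lambda_t^D+\lambda_t^{4D-1})\le C(S+S^{2-1/(2D)}).$$

Therefore $S\le C_\delta(1+\hat S)$ with probability at least $1-\delta/6$. This is trivial for bounded $S$, and follows from Chebyshev's inequality for large $S$. Thus (4) holds with

$$\hat\tau=C_\delta\{N+R^{2D}(1+\hat S)\}^{1/2}/N .$$

If $\max_te_t\le1$, then $S\le CNR^{-D}$. Markov's inequality gives $\hat\tau\le C_\delta(R^D/N)^{1/2}$ with the required probability. ■

We now prepare the lower bounds. Fix $\gamma\in(\gamma_-,\gamma_+)$, equal to the value in **(I)** when that condition is assumed. Let $f_0(y)=\gamma^{-1}y^{-1-1/\gamma}$ and $v_f(y)=\int_y^\infty f$. A family of functions on $(0,\infty)$ is *admissible* if there are constants $y_0>0$ and $C$ such that all its members satisfy

$$v_f=v_{f_0}\text{ on }(0,y_0],\qquad C^{-1}\le f/f_0\le C,\qquad\gamma_-\le\frac{v_f(y)}{yf(y)}\le\gamma_+\quad\text{a.e.}$$

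For small $\beta$, the function $\beta f$ is then a probability density on $(\beta^\gamma,\infty)$ satisfying **(F)**. Its tail is $Q=v_f^{-1}$, which does not depend on $\beta$.

For a small $\eta_0>0$, the functions with $f=f_0$ outside $[1/2,3]$, $\int(f-f_0)=0$ and $|f/f_0-1|\le\eta_0$ form an admissible family $\mathcal A_0$. We also fix bounded functions $\phi_0,\dots,\phi_J$ supported in $[2,3]$ with $\int y^i\phi_j(y)\,dy=\mathbb I\{i=j\}$ for $0\le i,j\le J$. The uniform density on $[1/2,3/4]$ is denoted by $\phi_-$.

Two finitely supported probability measures $\pi_0$, $\pi_1$ on an admissible family *match to order $m$* if they give the same expectation to $f(y_1)\cdots f(y_j)$ for all $j\le m$ and all $y_1,\dots,y_j$.

**Lemma 1** *Suppose $\pi_0$ and $\pi_1$ match to order $m$. Let $\mathbb P_\theta$ be the law of one record when $f$ is drawn from $(1-\theta)\pi_0+\theta\pi_1$. Then, with $C$ depending only on the admissible family,*

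$$\mathrm{TV}(\mathbb P_1,\mathbb P_0)\le\frac{(C/R)^{m+1}}{(m+1)!},\qquad\chi^2(\mathbb P_\theta,\mathbb P_0)\le\theta^2(C/R)^{m+1}.$$

**Proof.** Let $K$ be the number of observations above $y_0$. For $f_0$ and for every member of the family, $\mathbb P(K\ge j)\le(C/R)^j/j!$. With respect to the law associated with $f_0$, the density of $\mathbb P_i$ is

$$\Lambda_i=\int\prod_{l=1}^n\frac f{f_0}(Y_l)\,d\pi_i(f).$$

At most $K$ factors differ from one. Hence $\Lambda_0=\Lambda_1$ on $\{K\le m\}$, which proves the first bound. Also $C^{-K}\le\Lambda_i\le C^K$. The divergence equals $\theta^2\mathbb E\{(\Lambda_1-\Lambda_0)^2/\Lambda_0\}$, so it is at most $\theta^2\sum_{j>m}C^{3j}(C/R)^j/j!$. The second bound follows since $R\ge1$. ■

**Lemma 2** *Let all stations carry the same reported value $r$. Draw their distributions independently from $\pi$, or independently from $\pi'$, both carried by distributions satisfying **(F)**. Suppose that $\rho=r$ almost surely under $\pi$, that $\Delta_1^2:=\mathbb E_{\pi'}(1\wedge e_t^2)\ge16/N$, and that the two laws of the data are within $1/4$ in total variation. Then $\varepsilon_N\ge\Delta_1/\sqrt2$.*

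**Proof.** Under $\pi'$, Chebyshev's inequality gives $\mathbb P(\Delta^2<\Delta_1^2/2)\le1/4$. For $\varepsilon<\Delta_1/\sqrt2$, any certificate therefore has $\mathbb P(\hat\Delta\le\varepsilon)\le\delta+1/4$ under $\pi'$. Under $\pi$, this probability is at most $\delta+1/2<1-\delta$. ■

**Proposition 2** *Suppose $\pi_0$ and $\pi_1$ do not depend on $N$ and match to order $m$. Suppose that $\rho=r$ almost surely under $\pi_0$, but not under $\pi_1$. Then $\varepsilon_N\ge c\{1\wedge(R^{m+1}/N)\}^{1/4}$.*

**Proof.** Take $\theta=c\{1\wedge(R^{m+1}/N)\}^{1/2}$ with $c$ small. By Lemma 1,

$$\chi^2(\mathbb P_\theta^{\otimes N},\mathbb P_0^{\otimes N})=\{1+\chi^2(\mathbb P_\theta,\mathbb P_0)\}^N-1\le1/4 .$$

The total variation distance is then at most $1/4$. Lemma 2 applies with $\Delta_1^2$ proportional to $\theta$, and $\theta\ge cN^{-1/2}$. ■

The last two lemmas are algebraic. For $Z\subset\mathbb R^p$, let $\mathcal I_m(Z)$ be the space of polynomials of degree at most $m$ that vanish on $Z$.

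**Lemma 3** *Let $\nu$ be a finitely supported probability measure on $\mathbb R^p\setminus Z$ that annihilates $\mathcal I_m(Z)$. There are finitely supported probability measures $\pi_0$ on $Z$ and $\pi_1$ on $Z\cup\operatorname{supp}\nu$, with $\pi_1(Z)<1$, that have the same moments up to order $m$.*

**Proof.** On polynomials of degree at most $m$, the annihilator of $\mathcal I_m(Z)$ is spanned by evaluations at points of $Z$. On that space, therefore, $\nu=\sigma_+-\sigma_-$ for finitely supported non-negative measures $\sigma_\pm$ on $Z$. The measures $\sigma_+$ and $\nu+\sigma_-$ have the same mass, and it suffices to normalise them. ■

**Lemma 4** *Let $P$ and $G$ be real polynomials on $\mathbb R^p$, with $P$ irreducible. Suppose both vanish on a set whose projection along some direction has non-empty interior in $\mathbb R^{p-1}$. Then $P$ divides $G$.*

**Proof.** Choose coordinates $(x',x_p)$ in which the projection is $x\mapsto x'$. The polynomial $P$ involves $x_p$, since it would otherwise vanish on an open set. If $P$ does not divide $G$, Gauss's lemma shows that they are coprime in $\mathbb R(x')[x_p]$. Then $H_1P+H_2G$ is a non-zero polynomial in $x'$ alone, for some polynomials $H_1$, $H_2$. It vanishes on an open set, a contradiction. ■

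### 5.2 Proofs of main results

**Proof of Theorem 1.** *Upper bounds.* Here $\Phi$ is a non-constant homogeneous polynomial, so $b>0$. Put $\nu=2$ in case (i) and $\nu=1$ in case (ii).

Rescale each station so that its reported value is 1, drop the index $t$, and write $v(y)=\bar F(y)/\beta$. By **(M)** and the compactness of $\mathcal M$, $\rho\asymp\mathrm{VaR}^b$. For a constant threshold $y_0\in(0,1)$, define

$$T_0=y_0+\int_{y_0}^\infty\mathbb I\{v(y)>1\}\,dy,\qquad T_j=y_0^j+\int_{y_0}^\infty jy^{j-1}\{v(y)\wedge1\}\,dy,\quad1\le j\le J .$$

Thus $T_0=\mathrm{VaR}\vee y_0$ and $T_j=\int_0^1(Q\vee y_0)^j$. If $\mathrm{VaR}\ge y_0$, then $\Phi(T)=\rho$. Otherwise $T_0=y_0$ and $T_j\le Cy_0^j$, so that $|\Phi(T)|\le Cy_0^b$.

Choose $y_0$ so small that this last bound is at most $1/2$, and that $e\le1$ implies $\mathrm{VaR}\ge y_0$. Then

$$|\Phi(T)-1|\ge c(1\wedge e)\ \text{ always},\qquad|\Phi(T)-1|\le Ce\ \text{ if }e\le1.\tag{7}$$

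By **(F)**, there is a constant $V>2$ such that $e\le1$ implies $v(y_0)\le V/2$.

We use Jackson's theorem in $L^1$ [8, Chapter 7]. A periodic function of bounded variation is within $C/m$, in $L^1$, of a trigonometric polynomial of degree less than $m$. The distance is at most $C/m^2$ if the function is absolutely continuous with a derivative of bounded variation.

Apply this to $\mathbb I\{u>1\}/u$ and $(u\wedge1)/u$, as even functions of $\vartheta$ through $u=V\sin^2(\vartheta/2)$. Since $d\vartheta\ge du/\sqrt{Vu}$, we obtain algebraic polynomials $p_0$, $p_1$ of degree at most $m$, vanishing at 0, such that

$$\int_0^V\frac{|p_0(u)-\mathbb I\{u>1\}|}{u^{3/2}}\,du\le\frac Cm,\qquad\int_0^V\frac{|p_1(u)-(u\wedge1)|}{u^{3/2}}\,du\le\frac C{m^2}.\tag{8}$$

The trigonometric polynomials have bounded Fourier coefficients. Expanding the Chebyshev polynomials shows that the coefficients of $p_0$ and $p_1$ are at most $C^m$ in absolute value.

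Define $\tilde T_j$ like $T_j$, with $p_0(v(y))$ in place of the indicator and $p_1(v(y))$ in place of the minimum. Suppose $v(y_0)\le V$, and substitute $y=q(\beta u)$. Condition **(F)** gives $|dy|\le\gamma_+y\,du/u$ and $y\le y_0(V/u)^{\gamma_+}$. Since $J\gamma_+<1/2$, the vector $T$ is bounded, and (8) yields

$$|\tilde T_0-T_0|\le C/m,\qquad|\tilde T_j-T_j|\le C/m^2\quad(j\ge1).$$

Hence $|\Phi(\tilde T)-\Phi(T)|\le Cm^{-\nu}$ when $v(y_0)\le V$. Now let

$$\Pi=\{\Phi(\tilde T)-1\}^2+\{v(y_0)/V\}^m .$$

The last term is at least 1 if $v(y_0)>V$, and at most $2^{-m}$ if $e\le1$. Together with (7), this proves conditions (a) and (b) of Proposition 1 with $\zeta=Cm^{-\nu}$. Furthermore, for $i\ge1$,

$$\int_{y_0}^\infty jy^{j-1}v(y)^i\,dy=y_0^j\int\{\min(z_1,\dots,z_i)^j-1\}\,d\mu^{\otimes i}.$$

So $\Pi$ is a polynomial of degree at most $Cm$ and size at most $C^m$.

Take $m=\lfloor cL\rfloor$ with $c$ small. If $m=0$, the certificate $\hat\Delta=1$ suffices. Otherwise the degree is at most $\log N$, and

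$$\tau\le(R\log N)^{Cm}N^{-1/2}\le N^{-1/4}=o(L^{-4}).$$

Proposition 1 gives (2).

*Lower bounds.* It suffices to prove (iii), because Lemma 2 then bounds $\varepsilon_N$ from below. We construct a polynomial curve of densities along which the VaR moves while $\rho$ stays constant, and then add a fixed oscillation to it.

For a small $\kappa>0$, let $f_*$ equal $1/\gamma$ on $[1,1+\kappa]$ and $f_0$ elsewhere. Let $x_0(s)=1$, and let $x_1(s),\dots,x_J(s)$ be affine functions, chosen below, that are close to $x^0_1,\dots,x^0_J$. For $s\in[1,1+\kappa]$, put

$$g_s=f_*+\sum_{j=0}^J\Big\{x_j(s)-\int_s^\infty y^jf_*(y)\,dy\Big\}\phi_j-a(s)\phi_-,$$

where $a(s)$ is determined by $\int(g_s-f_0)=0$. The map $s\mapsto g_s$ is polynomial of degree at most $J+1$, and $\int_s^\infty y^jg_s=x_j(s)$ for $0\le j\le J$. The VaR of $g_s$ is therefore $s$, and its tail moments are the $x_j(s)$.

Let $M=2(J+1)m$, $h=\kappa/M$ and $s_i=1+ih$ for $0\le i\le M$. Consider

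$$\omega(y)=\sum_{i\text{ odd}}\eta_i\,\chi\Big(\frac{y-s_i}h\Big),\qquad0\le\eta_i\le\eta .$$

Here $\chi$ is bounded, supported in $[-1,1]$, and has vanishing moments of orders $0,\dots,J$. If $\kappa$, $\eta$ and the distances $|x_j(s)-x_j^0|$ are small, all the functions $g_s+\omega$ belong to $\mathcal A_0$, whatever $m$ is.

For even $i$, each bump lies entirely on one side of $s_i$. Thus $g_{s_i}+\omega$ has the same VaR and tail moments as $g_{s_i}$. For odd $i$, only the bump centred at $s_i$ has an effect.

Suppose first that $\Phi$ does not involve $z_0$. There are points $x$ arbitrarily close to $x^0$ at which $\sum_jj\,\partial_j\Phi(x)\ne0$. Indeed, otherwise homogeneity would give $\sum_jjy^{-j}\partial_j\Phi(x)=0$ for all $(y,x)$ near $(1,x^0)$. All the partial derivatives would then vanish near $x^0$, and $A_1/A_2$ would be constant.

Fix such an $x$, and take $x_j(s)=x_j$ and $r=\Phi(x)$. Choose $\chi$ even, with $\int_0^1y^j\chi(y)\,dy=\mathbb I\{j=1\}$ for $0\le j\le J$. For odd $i$, the VaR of $g_{s_i}+\omega$ is still $s_i$, and its tail moments are $x_j+\eta_ih^2js_i^{j-1}$. Hence

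$$\rho-r=\eta_ih^2\Big\{\sum_jj\,\partial_j\Phi(x)+O(\kappa)\Big\}.$$

For small $\kappa$, the braces have constant sign and are bounded away from zero. By the intermediate value theorem, the $\eta_i$ can be chosen so that $\rho$ takes the same value $r'$ for all odd $i$, with $|r'-r|=ch^2$.

In case (ii), take $r=c_0+c_1x_1^0$ and $x_1(s)=(r-c_0s)/c_1$. Choose $\chi$ odd and vanishing on $[-1/2,1/2]$, with $\int_0^1\chi=1$ and $\int_0^1y\chi(y)\,dy=0$. Let $\eta_i=\eta<1/(2\gamma)$. For odd $i$, the VaR of $g_{s_i}+\omega$ is $s_i+\gamma\eta h$ and its CTE is $x_1(s_i)-\gamma\eta^2h^2/2$. So $\rho$ equals

$$r'=r+c_0\gamma\eta h-c_1\gamma\eta^2h^2/2,$$

and $|r'-r|\ge ch$ for small $\eta$.

In both cases, let $\pi_0$ and $\pi_1$ give weight $2^{1-M}\binom Mi$ to $g_{s_i}+\omega$, for even and odd $i$ respectively. A finite difference of order $M$ annihilates polynomials of degree less than $M$, so $\pi_0$ and $\pi_1$ match to order $m$.

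Take $m=\lceil C_2L\rceil$ with $C_2$ large. Since $RL\ge(R\log N)^{1/2}$, Lemma 1 gives

$$\mathrm{TV}(\mathbb P_1,\mathbb P_0)\le\Big\{\frac{3C}{R(m+1)}\Big\}^{m+1}\le(R\log N)^{-m/2}\le N^{-2}.$$

The distance between the laws of $N$ independent records is at most $1/N$. As $h\asymp1\wedge L^{-1}$, statement (iii) follows. ■

**Proof of Theorem 2.** Part (i) is Theorem 3(ii), proved independently below, with $J=0$ and level $u\beta$. Note that **(T)** implies $Q(1)\le\rho(Q)\le CQ(1)$ on $\mathcal Q$.

*Step 1: sufficiency in (ii).* Rescale each station so that its reported value is 1. Choose $y_0$ so small that $\mathrm{VaR}\le2y_0$ implies $e>1$. Choose $V>2$ such that $e\le1$ implies $v(y_0)\le V/2$, where $v=\bar F/\beta$.

Let $\mathcal K$ be the set of functions $v$ on $[y_0,\infty)$ such that $0\le v(y_0)\le V$ and

$$(y'/y)^{-1/\gamma_-}v(y)\le v(y')\le(y'/y)^{-1/\gamma_+}v(y)\qquad(y_0\le y\le y').$$

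It is compact for uniform convergence. By **(T)** and the choice of $y_0$, the function $1\wedge e$ is continuous on $\mathcal K$, with the value 1 when $v(y_0)<1$.

Fix $\zeta>0$. By the Stone-Weierstrass theorem, $1\wedge e$ is within $\zeta/2$ on $\mathcal K$ of a polynomial $G$ in finitely many values $v(y_i)$. For $m$ large and fixed, $\Pi=G^2+\{v(y_0)/V\}^m$ satisfies the conditions of Proposition 1 with $J=0$, and with $C_0$ independent of $\zeta$. If $\log R=o(\log N)$, then $\tau\to0$. Hence $\limsup\varepsilon_N\le C_1\zeta$ for every $\zeta>0$.

*Step 2: a convex set of tails.* In Steps 2 to 4, densities are defined on the whole real line, so that affine maps act on them. Let $\langle y\rangle=|y|\vee1$. Let $\tilde f_0$ be the function whose tail integral is $\exp(-\gamma^{-1}\int_1^ydz/\langle z\rangle)$. It equals $f_0$ on $[1,\infty)$.

Let $\mathcal X$ be the Banach space with norm $\|f/\tilde f_0\|_\infty$. Let $\mathcal O$ be the set of $f\in\mathcal X$ such that:

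- $f/\tilde f_0$ is essentially bounded below by a positive constant;
- $v_f(1)>1$;
- the essential range of $v_f(y)/\{\langle y\rangle f(y)\}$ is a compact subset of $(\gamma_-,\gamma_+)$.

The set $\mathcal O$ is open and convex. If $f,g\in\mathcal O$, then $v_f\wedge v_g$ is the tail integral of an element of $\mathcal O$.

Let $Q_f$ be the restriction of $v_f^{-1}$ to $(0,1]$. The functions $Q_f$ are exactly the $Q\in\mathcal Q$ with $Q(1)>1$, $Q(u)\asymp u^{-\gamma}$, and local index in a compact subset of $(\gamma_-,\gamma_+)$. Their positive multiples are dense in $\mathcal Q$.

Write $\rho(f)=\rho(Q_f)$. This function is continuous on $\mathcal O$. It is strictly increasing in the direction $\tilde f_0$: for $s>0$, we have $v_{f+s\tilde f_0}\ge(1+cs)v_f$ with $c>0$ depending on $f$, and hence $Q_{f+s\tilde f_0}\ge(1+cs)^{\gamma_-}Q_f$.

Given $r$, define $H_af(y)=a^{-1}f(r+(y-r)/a)$ for $a>0$. This is a linear homeomorphism of $\mathcal X$. As $a\to1$, the ratio $\langle r+(y-r)/a\rangle/\langle y\rangle$ tends to 1 uniformly in $y$. For each $f\in\mathcal O$ and $a$ close to 1, we therefore have $H_af\in\mathcal O$. Whenever $f$ and $H_af$ lie in $\mathcal O$,

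$$\rho(H_af)=r+a\{\rho(f)-r\}.\tag{9}$$

Call $y$ *inactive at $f$* if $f$ has a neighbourhood $\mathcal U\subset\mathcal O$ with the following property: whenever $g,g'\in\mathcal U$ agree on $(y,\infty)$ and $\rho(g)=\rho(f)$, also $\rho(g')=\rho(f)$. The point 1 is inactive, and so is any point below an inactive one. Let $y_*(f)\in[1,\infty]$ be the supremum of the inactive points.

*Step 3: if $y_*(f)\ge\rho(f)$ for all $f\in\mathcal O$, then $\rho$ is a quantile.* Suppose $f,g\in\mathcal O$ agree on $(y,\infty)$ for some $y<\rho(f)$. The set of points of the segment $[f,g]$ at which $\rho=\rho(f)$ is closed, and it is open by assumption. Hence $\rho(g)=\rho(f)$. For general $g\in\mathcal O$, applying this to $v_f\wedge v_g$ and using monotonicity gives

$$v_f\le v_g\text{ on }[y,\infty)\ \text{ and }\ y<\rho(f)\quad\Longrightarrow\quad\rho(f)\le\rho(g).\tag{10}$$

Fix $f\in\mathcal O$, and put $r=\rho(f)$ and $u=v_f(r)\in(0,1]$. Fix $a<1<a'$ close to 1, and let $w(y)=\{(y-r)\wedge1\}y^{-1/\gamma}$. With constants now depending on $f$, $a$ and $a'$, we have

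$$v_{H_af}\le v_f-cw,\qquad v_{H_{a'}f}\ge v_f+cw\qquad\text{on }[r,\infty).$$

Let $g$ be within $\eta$ of $f$ in $\mathcal X$. We bound $v_g-v_f$ by integrating $g-f$ from $r$ when $y\le r+1$, and from infinity otherwise. On $[r,\infty)$, this gives $v_g\ge v_f-C\eta w$ if $v_g(r)\ge u$, and $v_g\le v_f+C\eta w$ if $v_g(r)\le u$. For small $\eta$, there are two consequences.

- If $v_g(r)>u$, then $v_{H_af}\le v_g$ on $[r,\infty)$, strictly at $r$. The inequality thus holds on $[y,\infty)$ for some $y<r$. By (9) and (10), $\rho(g)\ge r$.
- If $v_g(r)\le u$, then $v_g\le v_{H_{a'}f}$ on $[r,\infty)$. By (9) and (10) with $y=r$, the inequality $\rho(g)>r$ is impossible.

Approximating $g$ by $(1+s)g$ with $s\downarrow0$, we conclude that $\rho(g)=r$ for all $g$ near $f$ with $v_g(r)=u$. The same argument applies at every point of the convex set $\{g\in\mathcal O:v_g(r)=u\}$ where $\rho=r$. By connectedness, $\rho=r$ on this whole set.

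Multiplying $Q_f$ by a large constant leaves $u$ unchanged, so we may assume $ru^{\gamma_+}>1$. Let $Q$ be a positive multiple of some $Q_g$, normalised by $Q(u)=r$. Then $Q(1)\ge ru^{\gamma_+}>1$, so $Q$ comes from the convex set above and $\rho(Q)=Q(u)$. Homogeneity, density and continuity extend this identity to $\mathcal Q$.

*Step 4: otherwise, a level set is not cut out by polynomials of any fixed degree.* In case (ii), Step 3 provides $f\in\mathcal O$ with $y_*(f)<r:=\rho(f)$. Let $Z=\{g\in\mathcal O:\rho(g)=r\}$, fix $m$, and put $M=2m+1$.

For $a$ near 1, (9) shows that $H_af\in Z$ and $y_*(H_af)=r+a\{y_*(f)-r\}$. These values are distinct. We can therefore choose $f_1,\dots,f_M\in Z$ and numbers $y_i$ such that

$$y_0<y_*(f_1)<y_1<y_*(f_2)<\dots<y_*(f_M)<y_M .$$

Let $\mathcal U_i$ be an open neighbourhood of $f_i$ witnessing that $y_{i-1}$ is inactive. Since $y_i$ is not inactive, there are $g_i\in Z\cap\mathcal U_i$ and $w_i\in\mathcal X$, vanishing on $(y_i,\infty)$, such that $g_i+w_i\in\mathcal U_i\setminus Z$. Let $E$ be the finite-dimensional space spanned by $\tilde f_0$, the $g_i$ and the $w_i$. We claim that

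$$\text{some point of }(E\cap\mathcal O)\setminus Z\text{ is a common zero of }\mathcal I_m(Z\cap E).\tag{11}$$

Suppose not. The sum $P$ of the squares of a basis of $\mathcal I_m(Z\cap E)$ is then a non-zero polynomial of degree at most $2m$, whose zero set in $E\cap\mathcal O$ is exactly $Z\cap E$.

Fix $i$, and consider the non-empty, relatively open subset of $Z\cap E$ given by

$$\mathcal S=\{g\in Z\cap E\cap\mathcal U_i:\ g+w_i\in\mathcal U_i\setminus Z\}.$$

For $l<i$, the function $w_l$ vanishes on $(y_{i-1},\infty)$. If $g\in\mathcal S$, the polynomial $P$ thus vanishes near $g$ on the affine space $g+\operatorname{span}(w_1,\dots,w_{i-1})$, and hence on all of it. So some irreducible factor of $P$ vanishes identically on that space.

This covers $\mathcal S$ by finitely many relatively closed sets, one for each factor. One of them contains a non-empty relatively open set $\mathcal S'$. Call the corresponding factor $P_i$. On $\mathcal S'$, both $P_i$ and its directional derivatives $\partial_{w_l}P_i$, $l<i$, vanish.

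Since $\rho$ is continuous and strictly increasing in the direction $\tilde f_0$, the projection of $\mathcal S'$ along this direction has non-empty interior. By Lemma 4, $P_i$ divides $\partial_{w_l}P_i$. Comparing degrees gives

$$\partial_{w_l}P_i\equiv0\qquad(l<i).$$

On the other hand, for $g\in\mathcal S'$ we have $P_i(g)=0$ and $P(g+w_i)\ne0$. Hence $\partial_{w_i}P_i\not\equiv0$.

No two of the factors $P_1,\dots,P_M$ are therefore proportional, and $\deg P\ge M>2m$. This contradiction proves (11).

*Step 5: necessity in (ii).* Apply Lemma 3 to the point mass given by (11). We obtain two finitely supported measures on $E\cap\mathcal O$ with the same moments up to order $m$, only the first being carried by $Z$.

Keep each $f$ in their supports unchanged on $[1,\infty)$, and redefine its tail integral on $(0,1)$ as

$$y^{-1/\gamma}\big[1+\{v_f(1)-1\}(1-\eta|\log y|)_+\big].$$

This operation is affine in $f$ and does not change $Q_f$. For small $\eta>0$, the finitely many resulting densities form an admissible family, on which the two measures match to order $m$. By Proposition 2, for every $m$ there is $c_m>0$ such that

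$$\varepsilon_N\ge c_m\{1\wedge(R^{m+1}/N)\}^{1/4}.$$

If $\log R/\log N$ does not tend to zero, then $R^{m+1}\ge N$ along a subsequence for some $m$. Hence $\varepsilon_N$ does not tend to zero.

*Step 6: subadditive measures.* Suppose $\rho(Q)=Q(u)$ on $\mathcal Q$. Let $Y$ have the Pareto density $\beta f_0$, and let $S$ be an independent symmetric sign. Choose a smooth function $\sigma$, supported near $u^{-\gamma}$, such that $(\sigma^2f_0)'(u^{-\gamma})>0$.

For small $\eta$, the variables $Y_\pm=Y\pm\eta S\sigma(Y)$ have a common law satisfying **(F)**. A Taylor expansion gives

$$\mathbb P(Y_\pm>y)=\mathbb P(Y>y)-\tfrac12\beta\eta^2(\sigma^2f_0)'(y)+O(\eta^3).$$

Their quantile of level $u\beta$ is thus smaller than that of $Y$. Since $Y_++Y_-=2Y$, the risk measure is not subadditive. ■

**Proof of Theorem 3.** *Upper bounds.* Rescale each station so that its reported VaR is 1, and use 1 as the threshold. In case (i), let $\ell$ be the rescaled report for $\Phi$. Let $\xi_0$ and $\xi_1$ be the two signed logarithmic errors, so that $e^2=\xi_0^2+\xi_1^2$. With $x=(\mathrm{CTM}_j/\mathrm{VaR}^j)_j\in\mathcal M$, homogeneity gives

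$$\log\{\Phi(1,x)/\ell\}=\xi_1-b\xi_0.\tag{12}$$

By **(F)**, $|\xi_0|\le1$ implies $\bar F(1)\le C\beta$.

Suppose $\ell$ lies outside $[\min_{\mathcal M}\Phi(1,\cdot)/3,\ 3\max_{\mathcal M}\Phi(1,\cdot)]$. Then $e\ge c$ by (12), and we take $\Pi=1$. Otherwise, put $I_j=\int z^jd\mu(z)$ and

$$\Pi=(I_0-1)^2+P_\ell(I_1,\dots,I_J)^2 .$$

This polynomial has degree at most $2d$ and bounded size.

If $\bar F(1)\le\alpha_0$, condition **(F)** gives $\gamma_-|\log I_0|\le|\xi_0|\le\gamma_+|\log I_0|$. Hence $\Pi\ge c$ when $|\xi_0|>1$.

When $|\xi_0|\le1$, we have $|I_0-1|\asymp|\xi_0|$. Since $I_j=\int_0^{I_0}q(\beta u)^j\,du$, we also have $|I_j-x_j|\le C|\xi_0|$. Finally, $P_\ell(x)=A_2(1,x)\{\Phi(1,x)^k-\ell^k\}$, so (12) yields $|P_\ell(x)|\asymp|\xi_1-b\xi_0|$. Together these give $\Pi\asymp e^2$.

Proposition 1 therefore applies with $\zeta=0$ and $D=2d$, and gives (2). In case (ii), use the sum of $(I_0-1)^2$ and the polynomials just constructed for $\Phi=z_1,\dots,\Phi=z_J$. It has degree 2.

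*Lower bounds.* In case (ii), let $\pi_0$ be the point mass at $f_0$. Let $\pi_1$ be uniform on the two functions $f_0\pm\eta(\phi_0-\phi_-)$, which lie in $\mathcal A_0$ for small $\eta$. These measures match to order 1, and the VaR differs from 1 under $\pi_1$. Proposition 2 gives the result.

In case (i), let $P=P_\ell$ with $\ell=\Phi(1,x^0)$. Let $\mathcal B$ be a small open ball around $x^0$ on which $\nabla P\ne0$. For $x\in\mathcal B$, the function

$$f_x=f_0+\sum_{j=1}^J(x_j-x_j^0)\phi_j$$

belongs to $\mathcal A_0$. Its VaR is 1 and its tail moments are the $x_j$. The report $(1,\ell)$ is thus exact precisely on $Z=\mathcal B\cap\{P=0\}$.

Let $G\in\mathcal I_{2d-1}(Z)$ be non-negative on $\mathcal B\setminus Z$. By the implicit function theorem and Lemma 4, $G=PH$ with $\deg H<d$. Since $P$ changes sign at every point of $Z$, the polynomial $H$ vanishes on $Z$. By Lemma 4 again, $P$ divides $H$. Hence $H=0$ and $G=0$.

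Consider the convex hull of the evaluations at points of $\mathcal B\setminus Z$, in the dual of $\mathcal I_{2d-1}(Z)$. It contains the origin, for otherwise the finite-dimensional separation theorem would provide a non-zero $G$ as above. So some finitely supported probability measure on $\mathcal B\setminus Z$ annihilates $\mathcal I_{2d-1}(Z)$.

Since $f_x$ is affine in $x$, Lemma 3 yields $\pi_0$ and $\pi_1$ that match to order $2d-1$. The report is almost surely exact under $\pi_0$ but not under $\pi_1$. Proposition 2 gives $\varepsilon_N\ge c\{1\wedge(R^{2d}/N)\}^{1/4}$. ■

**Proof of Corollary 1.** Let $h^*$ minimise $\Delta$ over $\mathcal H_1$. With probability at least $1-\delta$, all the certificates are valid and the bound in (2) holds for $h^*$. On this event,

$$\Delta(\hat h)\le\hat\Delta(\hat h)\le\hat\Delta(h^*)\le C\Delta(h^*)+C'\psi_N .$$

For the converse, take the two constant maps $r$ and $r'$ of Theorem 1(iii). A selection rule is a test between the two random networks, so its two error probabilities sum to at least $1-1/N$. ■
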